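\documentclass[amsmath,amssymb,pre,onecolumn]{revtex4-2}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\PP}{\mathsf{P}}

\begin{document}

\title{Determining the resolution limit of the map equation at its global minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An objective function for community detection has a resolution limit if its optimum can lose a well-defined module merely because the rest of the network grows. By testing the merger of two modules, Kawamoto and Rosvall estimated that the map equation loses modules with $l$ links when the cut size exceeds about $4^l/(l+1)$. We determine the limit for the global minimum. For modules of arbitrary sizes and wiring, we give a failure threshold and, under an explicit cohesion condition, a matching guarantee of unique optimality among all partitions. The limit is set by groups of modules. The pair estimate is correct for a ring of cliques, but it can be exponentially too optimistic: a single triangle of modules replaces $4^l$ by $3^l$. For the hierarchical map equation, we prove local conditions that exclude merging and splitting, each with an optimal constant. They give exact recovery at every network size, with no assumption of nested structure. We also show that a resolution limit survives in the hierarchical map equation for small modules attached to much larger ones.
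\end{abstract}

\maketitle

\section{Introduction}

Many community detection methods assign a score to each division of a network into modules and search for the best one \cite{Fortunato2010}. Modularity \cite{Newman2004} and the map equation \cite{Rosvall2008,Smiljanic2026} are prominent examples. However good the search, such a method can only be trusted if the optimum of its score contains the modules of interest. Fortunato and Barth\'elemy showed that this can fail for modularity, which prefers to join small modules once the network is large enough \cite{Fortunato2007}. In this paper, we determine when the same thing happens at the global minimum of the map equation, and we give sharp conditions under which its hierarchical version avoids it.

The closest earlier work is by Kawamoto and Rosvall \cite{KR}. They observed that the relevant global quantity for the map equation is the cut size $C$, the number of links between modules. They considered two modules joined by one link, each with $l$ internal and $d$ external links, and estimated that a merger shortens the description when
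\begin{equation}
C\gtrsim \frac{4^l}{l+1}\quad(d=2),\qquad
C\gtrsim \frac{d^2\,4^l}{2(l+d-1)}\quad(d\gg1). \label{KR}
\end{equation}
They also argued that the hierarchical map equation \cite{Rosvall2011} escapes the limit when the modules are clearly nested. The pair test was later applied to a variant of the map equation \cite{Kawamoto2022}. Symmetric partitions of rings and lattices have been used to estimate the preferred number of modules \cite{Sun2019} and to show that sparse modules can be split \cite{Schaub2012}. These analyses compare selected partitions. They can show that a module is lost, but they do not show that it is found below the estimated limit. For modularity, it has been proved that optimal partitions preserve the cliques of a ring \cite{Li2021}. We know of no comparable guarantee for the map equation.

A rough count illustrates what the pair test misses. Merging $s$ equal modules lengthens the node codewords at a cost proportional to $sl\log s$, and saves about $\log C$ for each link removed from the cut. A pair pays $2l$ to remove one link. Three mutually linked modules pay $3l\log3$ to remove three, so they merge already when $C$ is about $3^l$, while every pair still looks stable. To find the actual limit, we must control all such mergers together with all partitions that cut through modules.

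We do this for the two-level map equation in Theorem~\ref{two}, and for hierarchies of any depth in Theorems~\ref{merge} and~\ref{split}. The dependence on the cut size and the locality of updates within a hierarchy are ideas of Ref.~\cite{KR}. The need to consider both merging and splitting was stressed, for modularity, in Ref.~\cite{Lancichinetti2011}. Our proofs also use two standard devices, randomized rounding and the weighted centroid of a tree.

\section{The map equation}

We consider finite undirected networks without self-links or isolated nodes. Links may have positive weights, in which case numbers of links mean total weights. Node $\alpha$ has degree $k_\alpha$, and $K=\sum_\alpha k_\alpha$. For disjoint node sets, $e(A,B)$ is the number of links between $A$ and $B$. A set $A$ with complement $\bar A$ has volume $v(A)=\sum_{\alpha\in A}k_\alpha$ and boundary $x(A)=e(A,\bar A)$. We write $\log$ for the base-2 logarithm and $\phi(t)=t\log t$, with $\phi(0)=0$.

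A codebook whose entries are used at rates $a_1,\dots,a_r$, with total $W$, has cost
\begin{equation}
\Phi(a_1,\dots,a_r)=\sum_i a_i\log\frac{W}{a_i}=\phi(W)-\sum_i\phi(a_i).
\end{equation}
This is $W$ times an entropy, and it has the following standard properties \cite{Cover}.
\begin{enumerate}
\item[(P1)] $\Phi$ is concave, nondecreasing, and homogeneous of degree one, with slopes $\log(W/a_i)$. Hence lowering the entries by amounts $y_i$ saves at least $\sum_i y_i\log(W/a_i)$. Also, $\Phi(a,b)\le a+b$.
\item[(P2)] Dividing an entry into parts $b_1,\dots,b_s$ raises the cost by exactly $\Phi(b_1,\dots,b_s)$. Hence appending an entry $b$ costs $\Phi(W,b)$, and adding $b$ to an existing entry costs no more.
\item[(P3)] $\Phi(W,b)\le\Phi(1,b)+b\log W$ for $W\ge1$, because $\partial_W\Phi(W,b)=\log(1+b/W)\le(b/W)\log\ee$.
\end{enumerate}

A \emph{hierarchy} is a rooted tree of nested modules whose root is the whole network. The children of a \emph{bottom module} are its nodes. The children of any other module, including the root, are one or more modules that partition it. The bottom modules form the \emph{finest level}. Each module has a codebook with an exit entry and one entry per child. The hierarchical map equation \cite{Rosvall2011,KR} is $L=\Lambda/K$, where
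\begin{equation}
\Lambda=\sum_{\text{modules }A}\Phi\bigl(x(A),x(A_1),\dots,x(A_r)\bigr) \label{hier}
\end{equation}
and $A_1,\dots,A_r$ are the children of $A$. A node has entry $x(\{\alpha\})=k_\alpha$. Repeated copies of a module can be deleted without raising $\Lambda$, so a minimum exists.

A partition $\PP$ is a hierarchy in which all children of the root are bottom modules. By (P2), the two-level map equation is then given by
\begin{equation}
\Lambda(\PP)=\Phi\bigl((x(B))_{B\in\PP}\bigr)+\sum_{B\in\PP}\Bigl[\Phi\bigl(x(B),v(B)\bigr)+\phi(v(B))\Bigr]-\sum_\alpha\phi(k_\alpha). \label{flat}
\end{equation}
A hierarchy or partition \emph{splits} a node set if that set meets more than one bottom module.

We describe a set $Q$ of at least two nodes by three local parameters. Its \emph{mixing} $\mu$ is the largest fraction of external links at any of its nodes. Its \emph{effective size} is $N=v(Q)/\min_{\alpha\in Q}k_\alpha$. Its \emph{expansion} $g$ is the largest number in $[0,1]$ such that
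\begin{equation}
e(U,Q\setminus U)\ge g\,\frac{v(U)\,v(Q\setminus U)}{v(Q)}\qquad\text{for all }U\subset Q. \label{exp}
\end{equation}
For example, let $Q$ be an $n$-clique with at most $b\ge1$ external links per node. The fraction in Eq.~(\ref{exp}) increases with both $v(U)$ and $v(Q\setminus U)$, so
\begin{equation}
g\ge\frac{n}{n-1+b},\qquad \mu\le\frac{b}{n-1+b}. \label{clique}
\end{equation}

Throughout, $\MM=\{Q_1,\dots,Q_m\}$ is the partition that we hope to recover. Each $Q_i$ has at least one internal link. We write $v_i=v(Q_i)$ and $x_i=x(Q_i)$, and we assume that the cut size $C=\frac12\sum_ix_i$ is positive.

\section{The resolution limit of the two-level map equation}

We first consider mergers. Let $w_i=(v_i+x_i)/2$ be the number of links that touch $Q_i$. Expanding Eq.~(\ref{flat}) gives, as in Ref.~\cite{KR},
\begin{equation}
\tfrac12\Lambda(\MM)=\phi(C)+2C+\sum_i\bigl[\phi(w_i)-\phi(x_i)\bigr]+\text{const}, \label{links}
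\end{equation}
where the constant does not depend on the partition. For a set $S$ of modules, let $e_S$ be the number of links between different members of $S$. Their union has $w_S=\sum_{i\in S}w_i-e_S$ and $x_S=\sum_{i\in S}x_i-2e_S$, and merging them changes the sum in Eq.~(\ref{links}) by
\begin{equation}
R_S=\phi(w_S)-\phi(x_S)-\sum_{i\in S}\bigl[\phi(w_i)-\phi(x_i)\bigr].
\end{equation}
We call $S$ a \emph{group} if it has at least two members and is connected by the links between them. Define
\begin{equation}
C_S=\frac{2^{R_S/e_S}}{4\ee},\qquad C_*=\min_{\text{groups }S}C_S. \label{threshold}
\end{equation}
The function $\phi(C)+2C$ has the increasing derivative $\log(4\ee C)$. If $C>e_S$, merging the group $S$ therefore gives
\begin{equation}
\tfrac12\Delta\Lambda<R_S-e_S\log\bigl(4\ee(C-e_S)\bigr)=e_S\log\frac{C_S}{C-e_S}. \label{fail}
\end{equation}

To compare $\MM$ with all partitions at once, we introduce a lower bound on $\Lambda$ that is tight at $\MM$. For a partition $\PP$, put $X=\sum_{B\in\PP}x(B)$ and
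\begin{equation}
\tilde\Lambda(\PP)=\Lambda(\PP)-\psi(X),\qquad
\psi(X)=\begin{cases}\phi(X)-\phi(2C)-\phi'(2C)(X-2C),&X\le2C,\\ 0,&X\ge2C.\end{cases}
\end{equation}
The function $\psi$ is convex, differentiable for $X>0$, and positive for $X<2C$. If $\PP$ is a coarsening of $\MM$, obtained by merging disjoint sets $S$ of modules, then $X\le2C$ and the mergers decouple:
\begin{equation}
\tfrac12\bigl[\tilde\Lambda(\PP)-\Lambda(\MM)\bigr]=\sum_S\bigl[R_S-e_S\log(4\ee C)\bigr]. \label{decouple}
\end{equation}
The term of a group is $e_S\log(C_S/C)$, and that of a single module is zero. If no link joins two disjoint sets $S$ and $S'$, then
\[
R_{S\cup S'}-R_S-R_{S'}=\Phi(w_S,w_{S'})-\Phi(x_S,x_{S'})>0,
\]
because $w_S>x_S$ and $w_{S'}>x_{S'}$. Thus a disconnected set contributes strictly more than its components. A proper coarsening either merges a disconnected set or has $X<2C$. Consequently, if $C\le C_*$, every coarsening $\PP\ne\MM$ satisfies
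\begin{equation}
\tilde\Lambda(\PP)\ge\Lambda(\MM)\qquad\text{and}\qquad\Lambda(\PP)>\Lambda(\MM). \label{coarse}
\end{equation}

We next consider splits. We claim that no minimizer of $\tilde\Lambda$ splits a set $Q$ that satisfies
\begin{equation}
\theta:=g-2\mu>0\qquad\text{and}\qquad C>C_0(Q):=\frac{v(Q)}{4N}\,(\ee N)^{1/\theta}. \label{cohesion}
\end{equation}
Suppose that $\PP$ splits $Q$ among modules $B_1,\dots,B_r$, with $r\ge2$. Put $U_j=B_j\cap Q$, $p_j=v(U_j)/v(Q)$, and $t_j=v(B_j)/v(Q)$, so that $t_j\ge p_j\ge1/N$. Choose one index $j$ at random with probability $p_j$, and move all of $Q$ into $B_j$. We show that $\tilde\Lambda$ decreases on average.

Only $B_1,\dots,B_r$ change, and their expected volumes stay the same. The links between $U_j$ and $Q\setminus U_j$ always leave the boundary of $B_j$. At most $e(Q\setminus U_j,\bar Q)$ links enter this boundary if $j$ is chosen, and at most $e(U_j,\bar Q)$ enter otherwise. The definitions of $g$ and $\mu$ give
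\begin{equation}
\mathbb E\,\Delta x(B_j)\le-\theta\,p_j(1-p_j)\,v(Q).
\end{equation}
Apart from the terms $\phi(v(B))$ in Eq.~(\ref{flat}), $\tilde\Lambda$ is a concave function of the boundaries and volumes, and so lies below its tangent plane. Since $0<x(B_j)\le\min\{X/2,v(B_j)\}$, its slope with respect to $x(B_j)$ is
\begin{equation}
\ell_j=\log\frac{\max\{X,2C\}}{x(B_j)}+\log\frac{x(B_j)+v(B_j)}{x(B_j)}\ge\max\Bigl\{2,\ \log\frac{4C}{t_j\,v(Q)}\Bigr\}.
\end{equation}
The expected change of $\phi(v(B_j))$ is exactly $p_j(1-p_j)v(Q)\chi_j$, where $\chi_j=\phi[t_j-p_j,\,t_j,\,t_j+1-p_j]$ is a second divided difference. Therefore
\begin{equation}
\mathbb E\,\Delta\tilde\Lambda\le v(Q)\sum_jp_j(1-p_j)\,(\chi_j-\theta\ell_j). \label{random}
\end{equation}

It remains to check that $\theta\ell_j>\chi_j$. We drop the index $j$. A second divided difference is the average of $\phi''/2$ over convex combinations of its arguments. Since $\phi''$ is decreasing, it grows when an argument is lowered. Hence
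\[
\chi\le\phi[0,t,1]=\frac{\log(1/t)}{1-t}\le\log\frac{\ee}{t}\quad(t<1),\qquad
\chi\le\phi[0,t,t]=\frac{\log\ee}{t}\quad(t\ge1).
\]
Because $\theta\le1$, Eq.~(\ref{cohesion}) implies $4C/v(Q)>a(\ee/a)^{1/\theta}$ for every $a\ge1/N$. For $t<1$, taking $a=t$ gives $\theta\ell>\log(\ee/t)$. For $1\le t<1/\theta$, taking $a=1$ gives
\[
\theta\ell>(1-\theta\ln t)\log\ee\ge\Bigl(1-\frac{t-1}{t}\Bigr)\log\ee=\frac{\log\ee}{t}.
\]
For $t\ge1/\theta$, we have $\theta\ell\ge2/t>(\log\ee)/t$. The right-hand side of Eq.~(\ref{random}) is thus negative, which proves the claim.

If all modules of $\MM$ satisfy Eq.~(\ref{cohesion}), every minimizer of $\tilde\Lambda$ is therefore a coarsening of $\MM$. If also $C\le C_*$, Eq.~(\ref{coarse}) shows that $\min\tilde\Lambda=\Lambda(\MM)$. Any partition that splits a module then has $\Lambda\ge\tilde\Lambda>\Lambda(\MM)$. Together with Eqs.~(\ref{fail}) and~(\ref{coarse}), this proves our first result.

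\begin{theorem}\label{two}
For the two-level map equation on any network, the following hold.
\begin{enumerate}
\item[(a)] If $C\ge C_S+e_S$ for some group $S$, then $\MM$ is not a minimizer.
\item[(b)] If $C\le C_*$, then $\MM$ has a strictly shorter description than each of its proper coarsenings.
\item[(c)] If $C\le C_*$ and every module satisfies Eq.~(\ref{cohesion}), then $\MM$ is the unique minimizer among all partitions of the nodes.
\end{enumerate}
\end{theorem}

The resolution limit is therefore $C_*$, up to an additive window equal to the number of links joining the members of a minimizing group. Parts (a) and (b) need no assumption about the structure inside the modules. The condition in part (c) is mild on the scale of the limit. In an unweighted network with fixed $\theta$, the bound $C_0$ is polynomial in the module volume, whereas we will see in Sec.~\ref{effects} that $C_*$ is exponential in it for equal modules with a fixed number of external links. Sparse modules with good expansion are covered as well as cliques.

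\section{The resolution limit with multiple levels}

Theorem~\ref{two}(a) shows that the two-level map equation fails once the cut size is large enough, for any fixed pair of linked modules. We now give recovery conditions for the hierarchical map equation in which neither the cut size nor any other global quantity appears. The proofs are in the Appendix.

The first condition excludes mergers. Let $\beta_*\approx0.2056$ be the unique positive solution of
\begin{equation}
\beta+(1+\beta)\log(1+\beta)-\beta\log\beta=1. \label{beta}
\end{equation}

\begin{theorem}\label{merge}
Suppose that $x_i<\beta_*v_j$ whenever $i=j$ or $Q_i$ is linked to $Q_j$. Then every hierarchy that minimizes $\Lambda$ among those splitting no module of $\MM$ has $\MM$ as its finest level. The constant $\beta_*$ cannot be increased.
\end{theorem}

For modules with at least $l$ internal and at most $d$ external links, the hypothesis holds whenever $l\ge2d$. Indeed, a module of volume $v_j\ge2l+x_j$ has $x_j/v_j\le1/5$, and the comparison between neighbors follows in the same way when all modules have the same boundary; for unequal boundaries, the hypothesis is guaranteed under the slightly stronger requirement $l\ge5d/2$, which should then be used instead.

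The second condition excludes splits. It concerns a single set and makes no assumption about the rest of the network.

\begin{theorem}\label{split}
For each $\epsilon>0$ there is an $N_0$ with the following property. If a node set $Q$ in any network has $N\ge N_0$ and
\begin{equation}
(1-g+\mu)\log N\le2-\epsilon, \label{local}
\end{equation}
then no global minimizer of the hierarchical map equation splits $Q$. The same holds for the two-level map equation. In both cases, the constant $2$ cannot be increased.
\end{theorem}

By Eq.~(\ref{clique}), a large $n$-clique is never split if each node has at most $(1-\epsilon)n/\log n$ external links. Combining the two theorems gives exact recovery.

\begin{corollary}\label{recover}
If $\MM$ satisfies the hypothesis of Theorem~\ref{merge} and each of its modules satisfies that of Theorem~\ref{split}, then $\MM$ is the finest level of every global minimizer of the hierarchical map equation. In particular, for $n\ge n_0(\epsilon)$, this holds for every network partitioned into $n$-cliques with at most $(1-\epsilon)n/\log n$ external links per node, whatever the number of cliques and however they are wired.
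\end{corollary}

Kawamoto and Rosvall expected the two-level limit to persist in networks that lack nested structure \cite{KR}. Corollary~\ref{recover} shows that nesting is unnecessary: the cliques may be wired at random or as an expander. What matters is how the boundary of a module compares with the volumes of its neighbors. This part of the hypothesis cannot be dropped, as the following weighted example shows.

\begin{proposition}\label{sat}
Take $m$ hub modules of volume $v_{\rm h}$, and join each pair of them by links of total weight $d/(m-1)$. Attach to each hub its own satellite module of volume $v_{\rm s}$ by a link of weight one. If $v_{\rm h}$, $v_{\rm s}$, and $d$ are fixed and $d>\Phi(v_{\rm s},v_{\rm h}+d)$, then for all large $m$ no minimizer of the hierarchical map equation has these $2m$ modules as its finest level.
\end{proposition}

For example, we may take $d=v_{\rm s}^2$ and $v_{\rm h}=v_{\rm s}^3$ with $v_{\rm s}$ large, so that every module has an arbitrarily small ratio of boundary to volume. One hub and its satellite, analyzed alone, satisfy the hypothesis of Theorem~\ref{merge}. The failure in the full network is thus a resolution limit of the hierarchical method.

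\section{Effects of group mergers: networks of equal modules}\label{effects}

To compare Theorem~\ref{two} with Eq.~(\ref{KR}), consider an unweighted network in which every module has $l$ internal and $d$ external links. For a group of $s$ modules, with $w=l+d$,
\[
R_S=sl\log s-\bigl[\phi(sw)-\phi(sw-e_S)\bigr]+\bigl[\phi(sd)-\phi(sd-2e_S)\bigr].
\]
Since $b\log a\le\phi(a)-\phi(a-b)\le b\log(\ee a)$ for $0<b\le a$, we obtain
\begin{equation}
C_S=\gamma_S\,\frac{s\,d^2}{l+d}\;s^{sl/e_S},\qquad\frac{1}{4\ee^2}\le\gamma_S\le\frac{\ee}{4}. \label{equal}
\end{equation}
Equation~(\ref{KR}) corresponds to the term with $s=2$ and $e_S=1$. Put
\begin{equation}
\rho=\min_{\text{groups }S}|S|^{|S|/e_S}\le4.
\end{equation}
Because $e_S\le sd/2$, a group attaining $\rho$ has $s\le2^d$. Hence $C_*$ equals $\rho^l/l$ up to factors that depend only on $d$.

The pair estimate therefore has the correct order exactly when every group satisfies $e_S\le\frac12|S|\log|S|$. Otherwise it is too large by a factor exponential in $l$. One triangle of modules gives $\rho\le3$, and $d\ge2$ mutually linked modules give $\rho\le d^{2/(d-1)}$. This is close to the worst case when no two modules share more than one link, since $e_S\le\frac12s\min\{s-1,d\}$ then implies $\rho\ge(d+1)^{2/d}$. Although Eq.~(\ref{KR}) increases with the number of external links, the worst-case base $\rho$ tends to one as $d$ grows.

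The effect is already large for small modules. Take an $n$-regular simple graph that contains $n$ mutually adjacent vertices. Replace each vertex by an $n$-clique, and attach its $n$ links at distinct nodes. Table~\ref{tab} evaluates Eq.~(\ref{threshold}) for these networks. For cliques of eight nodes, the group gives way more than nine orders of magnitude before any pair does.

\begin{table}[h]
\caption{Thresholds $C_S$ for $n$-cliques with one external link per node.}\label{tab}
\begin{ruledtabular}
\begin{tabular}{ccc}
$n$ & linked pair & $n$ mutually linked cliques\\ \hline
5 & $7.2\times10^{5}$ & $2.1\times10^{3}$\\
6 & $7.8\times10^{8}$ & $3.5\times10^{4}$\\
7 & $3.3\times10^{12}$ & $6.9\times10^{5}$\\
8 & $5.7\times10^{16}$ & $1.5\times10^{7}$
\end{tabular}
\end{ruledtabular}
\end{table}

For a ring of cliques, in contrast, the pair is decisive. Take $m\ge6$ cliques of $n\ge5$ nodes, each with its two external links at distinct nodes. Then $C=m$, $d=2$, and $l=n(n-1)/2\ge10$. Every group with $s\ge3$ has $s^{s/e_S}\ge3^{3/2}$. Since $(3^{3/2}/4)^{10}>2\ee^3/3$, Eq.~(\ref{equal}) shows that a pair attains the minimum, and
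\begin{equation}
C_*=\frac{(2l+3)^{2l+3}}{\ee\,(l+2)^{2l+4}}\sim\frac{8}{\ee^2}\,\frac{4^l}{l}.
\end{equation}
This confirms the estimate of Ref.~\cite{KR} for the ring as a statement about the global minimum. For $n=5$, Eq.~(\ref{clique}) gives $\theta\ge3/5$, so $C_0<91$, while $C_*\approx96626.4$. The cliques form the unique optimal partition for $91\le m\le96626$, and they are not optimal for $m\ge96628$.

\section{Conclusion}

We have shown that the resolution limit of the two-level map equation is the smallest of the group thresholds in Eq.~(\ref{threshold}). It depends on the wiring between modules as well as on their sizes, and it can lie exponentially below the pair estimate. The hierarchical map equation recovers modules at every network size under local conditions with optimal constants, but it can still lose small modules next to neighbors with large boundaries.

These results concern the objective function on undirected networks, and they do not guarantee that a particular search algorithm reaches the minimum. Theorems~\ref{two} and~\ref{merge} apply to small modules. Theorem~\ref{split} is asymptotic in the module size, and our proof gives a large $N_0$. A version of it for small cliques would be a useful next step.

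\appendix
\section{Proofs for the hierarchical map equation}

We repeatedly view the modules of a hierarchy as the vertices of an unrooted tree. Each tree edge divides the network nodes into two sets. The number of links between these sets is an entry in the codebooks at both ends of the edge. The only other nonzero entries are the node degrees in the bottom modules, which are leaves of the tree. We write $W_A$ for the total of the codebook of $A$. Every link counted in one entry of a codebook is also counted in another, so
\begin{equation}
\text{no entry in the codebook of $A$ exceeds }W_A/2. \label{half}
\end{equation}

\subsection{Generation of submodules: proof of Theorem~\ref{merge}}

Choose $\beta<\beta_*$ such that $x_i\le\beta v_j$ for all pairs in the hypothesis. Suppose that a bottom module $B$ is the union of a set $S$ of at least two modules of $\MM$. We shorten the description without splitting any $Q_i$.

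If $S$ is not a group, divide $B$ into two unions of modules with no link between them, with boundaries $x',x''$ and volumes $v',v''$. Replace $B$ by these two bottom modules. By (P2), the change in $\Lambda$ is
\[
\bigl[\Phi(x',x'')-\Phi(v',v'')\bigr]+\bigl[\Phi(x',v')+\Phi(x'',v'')-\Phi(x'+x'',v'+v'')\bigr].
\]
The first bracket is negative because $x'<v'$ and $x''<v''$. The second is nonpositive by concavity and homogeneity.

If $S$ is a group, keep $B$ and make the $Q_i$ with $i\in S$ its children. No codebook outside $B$ changes. Scale the weights so that $v(B)=1$, and put $X=\sum_{i\in S}x_i\le\beta$ and $H=\Phi((v_i)_{i\in S})$. By (P1) and (P2),
\begin{align}
\Delta\Lambda&=\Phi(x(B),X)+\Phi\bigl((x_i)_{i\in S}\bigr)+\sum_{i\in S}\Phi(x_i,v_i)-\Phi(x(B),1)-H\nonumber\\
&\le\Phi(X,1)-(1-\beta)H.
\end{align}
Let $a=\min\{1,\,2(1-\max_{i\in S}v_i)\}$. We claim that
\[
X\le\beta a,\qquad H\ge a\bigl[1+\tfrac12\log(1/a)\bigr].
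\]
If $a=1$, all $v_i\le1/2$ and both bounds are immediate. If $a<1$, the modules other than the largest have total volume $a/2$ and total boundary at most $\beta a/2$. The largest is linked to one of them, so its boundary is also at most $\beta a/2$. Moreover, $H\ge\Phi(a/2,1-a/2)$, and $-\phi(1-t)\ge t$ on $[0,1/2]$ by concavity. This proves the claim.

By (P3), $\Phi(X,1)\le a\,\Phi(\beta,1/a)\le a[\Phi(\beta,1)+\beta\log(1/a)]$. Hence
\begin{equation}
\Delta\Lambda\le a\bigl[\beta+\Phi(\beta,1)-1\bigr]+\frac{3\beta-1}{2}\,a\log\frac1a<0,
\end{equation}
because $\beta+\Phi(\beta,1)$ is the increasing left-hand side of Eq.~(\ref{beta}) and $\beta<\beta_*<1/3$.

For sharpness, take two modules of volume $v$ joined by $\beta v$ links. The best hierarchy with these bottom modules is the two-level one. Its cost exceeds that of the one-module partition by $2v[\beta+\Phi(\beta,1)-1]$, which is positive for $\beta>\beta_*$.

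\subsection{General argument on splitting: proof of Theorem~\ref{split}}

We may assume $\epsilon\le1/40$. Put $\eta=(2-\epsilon)/\log N$, so that $1-g+\mu\le\eta$. We take $N$ large, and $o(1)$ denotes terms that vanish as $N\to\infty$, uniformly over networks and hierarchies. Scale the weights so that $v(Q)=1$. Then $x(Q)\le\eta$. For any node set $D$, with $U=D\cap Q$ and $p=v(U)$,
\begin{equation}
x(D\setminus Q)\le x(D)-e(U,Q\setminus U)+e(U,\bar Q)\le x(D)-p(1-p-\eta). \label{remove}
\end{equation}
Suppose that a hierarchy splits $Q$. We describe two moves and show that at least one of them lowers $\Lambda$.

\emph{Rooting the tree.} Give each bottom module $B$ the weight $v(B\cap Q)$. Root the tree at a weighted centroid $O$, that is, a vertex whose removal leaves components of weight at most $1/2$. For $A\ne O$, let $A^+$ be its neighbor toward $O$, and let $D_A$ be the set of network nodes on the $A$ side of the edge $AA^+$. Put
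\[
p_A=v(D_A\cap Q),\qquad r_A=p_A+\eta,\qquad y_A=p_A(1-r_A).
\]
Let $\mathcal A$ consist of those $A\ne O$ with $p_A>0$. For these modules, $1/N\le p_A\le1/2$, and $x(D_A)\ge y_A>0$ by Eq.~(\ref{remove}). Set $y_O=0$.

If $O$ is not a bottom module, set $M=O$ and $u=1$. Otherwise, let $M$ be the only neighbor of $O$ and set $u=p_M\in(0,1/2]$. In both cases $M$ is not a bottom module and $\sum_{A^+=O}p_A=u$.

Write $h_A=\log W_A$. By Eq.~(\ref{half}), the two codewords of the edge $AA^+$ have total length
\begin{equation}
\ell_A:=h_A+h_{A^+}-2\log x(D_A)\ge2+|h_{A^+}-h_A|. \label{edge}
\end{equation}
With $B(\alpha)$ the bottom module of node $\alpha$, define
\[
G=\sum_{A\in\mathcal A}y_A\ell_A+\sum_{\alpha\in Q}k_\alpha h_{B(\alpha)},\qquad z=\max\{0,h_M-h_O\}.
\]

\emph{The first move.} Remove the nodes of $Q$ from their modules, and attach $Q$ to $M$ as a new bottom module. Modules that become empty cost nothing and are deleted. To bound the new cost, first lower each entry $x(D_A)$, $A\in\mathcal A$, by $y_A$ in both of its codebooks, and delete the entries of the nodes of $Q$. By (P1), this saves at least $G-\sum_{\alpha\in Q}\phi(k_\alpha)$.

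By Eq.~(\ref{remove}), the lowered entries are upper bounds for the new ones, with at most three exceptions. The codebook of $M$ gains an entry $x(Q)\le\eta$. If $M\ne O$, the two entries of the edge $MO$ become $x(D_M\cup Q)\le x(D_M\setminus Q)+\eta$. Each exception adds at most $\eta$ to a codebook of total at most $2\max\{1,W_O,W_M\}$. By (P2) and (P3), each costs at most $\eta\max\{0,h_O,h_M\}+o(1)$. The new codebook of $Q$ costs at most $\Phi(1,\eta)-\sum_{\alpha\in Q}\phi(k_\alpha)$. The saving from this move therefore satisfies
\begin{equation}
\Gamma_1\ge G-3\eta\bigl(\max\{0,h_O\}+z\bigr)-o(1). \label{move1}
\end{equation}

\emph{The second move.} If $O$ is a bottom module, we may instead move the nodes of $Q\setminus O$, which have volume $u$, into $O$. Every entry $x(D_A)$, $A\in\mathcal A$, then falls by at least $y_A$. Lowering these entries and deleting those of the moved nodes saves at least $G-(1-u)h_O-\sum_{\alpha\in Q\setminus O}\phi(k_\alpha)$. Appending the moved nodes to the codebook of $O$, whose total is now some $W\le W_O$, costs $\phi(W+u)-\phi(W)-\sum_{\alpha\in Q\setminus O}\phi(k_\alpha)$. Here $\phi(W+u)-\phi(W)\le u\log(\ee(W_O+u))$, and $W_O+u\le W_O/(1-u)$ because $W_O\ge1-u$. The saving satisfies
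\begin{equation}
\Gamma_2\ge G-h_O-u\log\frac{\ee}{1-u}. \label{move2}
\end{equation}
For a two-level partition, $M$ is the original root, so both moves again give two-level partitions.

\emph{A lower bound on $G$.} For $A\in\mathcal A\cup\{O\}$, put
\[
\omega_A=\sum_{\alpha\in Q:\,B(\alpha)=A}k_\alpha+\sum_{A':\,A'^+=A}y_{A'}-y_A.
\]
Comparing with the entries of the codebook gives $W_A\ge2y_A+\omega_A$. For $A\in\mathcal A$, the two sums together lie between $y_A$ and $p_A$. Indeed, they equal $p_A$ for a bottom module, and otherwise the weights $p_{A'}$ add up to $p_A$ and $r_{A'}\le r_A$. Thus $0\le\omega_A\le p_Ar_A$. At the centroid,
\begin{equation}
\omega_O=1-\sum_{A^+=O}p_Ar_A\in[\tfrac12-\eta,\,1]. \label{omega}
\end{equation}
Use Eq.~(\ref{edge}) in the form $\ell_A\ge2+h_{A^+}-h_A$, keeping the extra term $2z$ on the edge $MO$ if there is one. Collecting the coefficients of each $h_A$ gives
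\begin{equation}
G\ge\omega_Oh_O+2y_Mz+\sum_{A\in\mathcal A}\sigma_A,\qquad\sigma_A:=2y_A+\omega_Ah_A. \label{G}
\end{equation}

We claim that, for large $N$ and all $A\in\mathcal A$,
\begin{equation}
\sigma_A\ge p_A\bigl(r_A\log\ee+\epsilon/2\bigr)>0. \label{sigma}
\end{equation}
Drop the index and put $\tau=\omega/p\in[0,r]$. Then $W\ge2p(1-r+\tau/2)$. By convexity, $-\log(1-t)\le2.02\,t$ on $[0,0.505]$. Using this bound, $\tau(r-\tau/2)\le r^2/2$, and $\log(2p)\le0$, we find
\[
\sigma/p\ge2-2r+r\log(2p)-1.01\,r^2.
\]
Substituting $r=p+\eta$ yields
\[
\sigma/p-r\log\ee\ge F(p)-\eta\log(1/p)-4\eta,\qquad F(p)=2-2p+p\log(2p/\ee)-1.01\,p^2.
\]
On $(0,1/2]$ we have $F'(p)=-2+\log(2p)-2.02p<0$, with $F(0^+)=2$ and $F(1/2)>0.026$. For $p\ge\eta$, the right-hand side of the last inequality is therefore at least $1/40-o(1)$. For $1/N\le p<\eta$, it is at least $2-\eta\log N-o(1)=\epsilon-o(1)$. This proves Eq.~(\ref{sigma}).

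\emph{The case $u\ge1/50$.} Either $M=O$ and $z=0$, or $2y_M\ge3\eta$ for large $N$. The expression $\omega_Oh_O-3\eta\max\{0,h_O\}$ increases with $h_O$, and $h_O\ge\log\omega_O$. It is thus at least $\phi(\omega_O)\ge-(1-\omega_O)\log\ee$. Equations~(\ref{move1}) and (\ref{omega})--(\ref{sigma}) give
\[
\Gamma_1\ge\sum_{A\in\mathcal A:\,A^+=O}\bigl(\sigma_A-p_Ar_A\log\ee\bigr)-o(1)\ge\epsilon/100-o(1)>0.
\]

\emph{The case $u<1/50$.} Now $O$ is a bottom module, and $r:=u+\eta\le1/40$ for large $N$. Since $M$ is not a bottom module, $\omega_M\le u(1-\eta)-y_M=u^2$. Also $W_M\ge2y_M\ge u$. Hence
\[
\sigma_M\ge u\bigl(2-2u-2\eta+u\log u\bigr)\ge1.8\,u,
\]
and Eq.~(\ref{G}) gives $G\ge(1-ur)h_O+uz+1.8\,u$. As $\log(\ee/0.98)<1.5$, Eq.~(\ref{move2}) implies
\[
\Gamma_2\ge u\,(0.3+z-rh_O).
\]
If the right-hand side is positive, the second move succeeds. Otherwise $h_O\ge12$ and $z\le h_O$, so $\Gamma_1\ge(1-ur-6\eta)h_O-o(1)>0$. In every case, a hierarchy or partition that splits $Q$ is not a minimizer.

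\emph{Sharpness.} Let $Q$ be an $n$-clique, and attach $b$ pendant nodes to each of its nodes. Suppose that a hierarchy keeps $Q$ in one bottom module, and root the tree at that module. Every set $D_A$ consists of pendant nodes, so $x(D_A)=v(D_A)$. Delete from each other codebook the entry that points toward the new root. By (P2), the remaining cost is exactly $\Lambda_1=\Phi((k_\alpha)_\alpha)$, so the hierarchy costs at least $\Lambda_1$.

In comparison, the partition into $n$ stars, each made of a clique node and its pendant nodes, has
\[
\Lambda-\Lambda_1=n\bigl[\Phi(n-1,\,n-1+2b)-2b\log n\bigr]\le2n\,(n-1+b-b\log n).
\]
Let $b$ be the least integer greater than $(n-1)/(\log n-1)$. The difference is then negative, so every minimizer, with two or more levels, splits $Q$. Here $N=n$ and Eq.~(\ref{clique}) holds with equality, so
\[
(1-g+\mu)\log N=\frac{2b-1}{n-1+b}\,\log n\longrightarrow2\qquad(n\to\infty).
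\]

\subsection{Hubs with satellites: proof of Proposition~\ref{sat}}

Consider any hierarchy with the $2m$ given bottom modules, and compare it with the two-level partition that joins each satellite to its hub. The root codebook of that partition costs $md\log m$. By (P1) and (P2), its bottom codebooks cost at most $m\,\Phi(v_{\rm s},v_{\rm h}+d)$ more than those of the hierarchy. It therefore suffices to show that the non-bottom codebooks of the hierarchy cost at least $m[d\log m+d-o(1)]$ as $m\to\infty$.

For distinct bottom modules $B$ and $B'$, follow the tree path from $B$ to $B'$. Let $\lambda(B,B')$ be the sum of $\log(W_A/a)$ over its interior vertices $A$, where $a$ is the entry of the edge by which the path leaves $A$. The non-bottom codebooks cost $\sum e(B,B')\lambda(B,B')$, summed over ordered pairs. Fix a hub $B$ with parent $A$, and charge to $B$ the terms that start at $B$.

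The number $2^{-\lambda(B,B')}$ is the probability that a walk from $A$, choosing tree edges in proportion to their entries, goes directly to $B'$. These events are disjoint. Their probabilities sum to at most one, and by Eq.~(\ref{half}) to at most $1/2$ within any single branch at $A$. By Jensen's inequality, $s$ lengths with $\sum2^{-\lambda}\le c$ satisfy $\sum\lambda\ge s\log(s/c)$.

Suppose first that $W_A\ge\sqrt m$. Along the path to the satellite of $B$, each entry is at most the total of the next codebook, and the last entry is one. This path therefore has length at least $\log W_A\ge\frac12\log m$. Including the paths to the other hubs, the charge of $B$ is at least $d\log(m-1)+\frac12\log m$.

Suppose instead that $W_A<\sqrt m$. Let the branches at $A$ contain $s_1,s_2,\dots$ hubs, and put $s=\max_js_j$. Then
\[
W_A\ge\frac{d}{m-1}\sum_js_j(m-s_j)\ge d\,(m-s),
\]
so $s>m-\sqrt m/d$. For large $m$ this largest branch is not the leaf $B$, and the charge of $B$ is at least $\frac{d}{m-1}\,s\log(2s)$.

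In both cases the charge is at least $d\log m+d-o(1)$, uniformly in $B$ and in the hierarchy. Summing over the hubs completes the proof.

\end{document}
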